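# Exact Nearest Neighbor Search on kd-trees: Tight Bounds for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The kd-tree is the usual index for exact similarity search in low dimensions, and fast algorithms for Density-Peaks Clustering (DPC) are built on it. A single nearest neighbor query may nevertheless visit the whole tree, and the known guarantees for exact search need assumptions such as uniformly distributed data.

We show that no such assumption is needed when the queries come from the same source as the data. Fix a dimension $d\ge2$ and take the standard kd-tree, with median splits on the widest coordinate and depth-first search with bounding boxes. It finds the nearest neighbors of all points of *every* $n$-point set in $O(n\log^d n)$ time. For *every* probability distribution, it answers a query drawn from the distribution of the data in $O(\log^d n)$ expected time. Both bounds are tight. We then determine the best guarantee that any splitting rule can give: $\Theta(\log^d n/(\log\log n)^{d-1})$ visited nodes per query. As an application, a kd-tree computes exact DPC on every dataset with $O(n\rho_{avg}\,\mathrm{polylog}\,n)$ expected work and $O(\log^2n)$ span, where $\rho_{avg}$ is the average local density.

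## 1 Introduction

Given a set $P$ of $n$ points in $\mathbb R^d$, many data mining tasks begin by finding the neighbors of each point of $P$, or of a new point from the same population. Clustering, outlier detection, and classification are examples. In low dimensions this step is commonly left to a kd-tree [5].

**kd-tree framework.** The tree divides $P$ recursively by axis-parallel cuts. The standard rule, due to Friedman, Bentley, and Finkel [12], cuts at the median of the coordinate with the largest spread. A nearest neighbor search

- *descends* toward the query, and then
- *backtracks*, skipping every node whose bounding box is farther away than the best point found so far.

Up to tie-breaking and leaf size, this is the kd-tree of scikit-learn. It has no useful guarantee for an individual query.

**Example 1.** *Put $P$ on a circle and the query at its center. The bounding box of each internal node contains a chord, so it is closer than the nearest neighbor. The search visits $\Omega(n)$ nodes.*

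**Motivation.** Example 1 leaves two basic questions open.

*The cost of querying every data point.* Amagata and Hara [1] chose the kd-tree for its theoretical guarantees when they designed sub-quadratic algorithms for DPC [15]. Those guarantees concern rectangles, whereas DPC searches balls. The corrected version of [1] therefore adds two assumptions: a ball contains about as many points as its bounding rectangle, and most points have a denser point nearby. The later kd-tree algorithms of Huang, Yu, and Shun [13] have only a quadratic worst-case bound. In DPC, however, every query is itself a data point. Can a dataset make many of its own points behave as in Example 1?

*The cost of a random query.* Friedman et al. [12] argued that the expected search time is logarithmic, but their argument is heuristic. The recent upper bounds of Bazzani and Dasgupta [4] are rigorous but, as they point out, apply only to uniform data. What holds for skewed, clustered, or lower-dimensional data?

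**Contributions.** We answer both questions up to constant factors in every fixed dimension (Table 1). As far as we know, no sublinear bound valid for arbitrary data was known for exact search in the standard tree.

**Table 1.** Average number of nodes opened by a nearest neighbor query, in the worst case over all datasets (queries are the data points) or all distributions (queries are drawn like the data).

| Splitting rule | Pruning by | Average cost | Source |
|---|---|---|---|
| Standard | cells | $\Theta(n)$ | Example 2 |
| Standard | bounding boxes | $\Theta(\log^d n)$ | Theorems 1 and 2 |
| Best possible | bounding boxes | $\Theta(\log^d n/(\log\log n)^{d-1})$ | Theorems 3 and 4 |

- *Standard kd-tree (§3).* Depth-first search for $k$ nearest neighbors opens $O(\log^dn+k\log n)$ nodes on average, for every dataset and every distribution. The constant depends only on $d$. The term $\log^d n$ cannot be improved.
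- *Lower bound for all kd-trees (§4).* Some data force every kd-tree to open $\Omega(\log^d n/(\log\log n)^{d-1})$ nodes on average. So no splitting rule guarantees logarithmic time.
- *Optimal kd-tree (§5).* We give a splitting rule that attains this lower bound.
- *Application to DPC (§6).* We remove both assumptions of [1], and replace its per-point term $n^{1-1/d}$ by polylogarithmic factors.

Definitions and earlier work are in §2, and §7 concludes the paper.

## 2 Preliminary

### 2.1 Problem Definition

The dimension $d\ge2$ is fixed, and hidden constants depend only on $d$. Distances are Euclidean, and $x_i$ is the $i$-th coordinate of $x$. Boxes and cubes are axis-parallel. A node counts as its own descendant. Let $\prec_i$ order $\mathbb R^d$ by the $i$-th coordinate, with ties broken lexicographically.

**Definition 1 (kd-tree).** *A kd-tree on $P$ is a binary tree whose nodes are non-empty subsets of $P$. The root is $P$ and the leaves are single points. Each internal node is split in some direction $i$ into a prefix (the lower child) and a suffix (the upper child) with respect to $\prec_i$.*

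**Definition 2 (Box and cell).** *The smallest closed box containing a node $v$ is $\mathrm{box}(v)$, and $w(v)$ is the length of its longest side. The cell of the root is $\mathbb R^d$. If $v$ is split in direction $i$ and $y$ is the last point of its lower child, then that child has the cell $\{x\in\mathrm{cell}(v):x\preceq_i y\}$. The rest of $\mathrm{cell}(v)$ is the cell of the upper child.*

Thus $v=P\cap\mathrm{cell}(v)$.

**Definition 3 (Standard kd-tree).** *In the standard kd-tree, each internal node $v$ is split in the direction of a longest side of $\mathrm{box}(v)$, and its lower child has $\lfloor|v|/2\rfloor$ points.*

This tree is built in $O(n\log n)$ time and has height at most $h=\lceil\log_2n\rceil$.

A query $q$ asks for its $k$ nearest *eligible* points. We study two kinds of queries.

**Definition 4 (Self-query and fresh query).** *A self-query is a point $q\in P$, and all points of $P\setminus\{q\}$ are eligible. For a fresh query, $q$ and $n$ sample points are drawn independently from a probability distribution $\mu$ on $\mathbb R^d$. The set $P$ consists of the distinct sample points, and all of them are eligible, counted with multiplicity.*

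For $S\subseteq P$, let $r_S(q)$ be the distance from $q$ to its $k$-th nearest eligible point in $S$. It is $\infty$ if there are fewer than $k$ such points.

### 2.2 Search Algorithms

A search maintains a radius $r=r_S(q)$, where $S$ is the set of points examined so far. Starting from the root, it takes a pending node $v$ and *opens* it if $dist(q,\mathrm{box}(v))\le r$. Opening a leaf examines its point, and opening an internal node makes its children pending. The *cost* of the search is the number of opened nodes.

- *Depth-first search* finishes one child before it tests the other. A child $u$ with $q\in\mathrm{cell}(u)\cap\mathrm{box}(u)$ goes first. If there is no such child, the order is arbitrary. The time per opened node is $O(\log(k+1))$.
- *Best-first search* always takes the pending node whose box is closest to $q$.

Every search opens all nodes whose boxes are within distance $r_P(q)$ of $q$. Best-first search opens no others.

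### 2.3 Related Work

**Exact search.** Rigorous bounds for kd-trees and their variants are known for uniform data [4, 10], for data distributed uniformly on a flat [14], and for data with bounded expansion constant and bounded distance ratio [7]. Dedicated algorithms solve the all-nearest-neighbors problem in $O(n\log n)$ time [9, 17]. Our subject is the ordinary kd-tree search.

**Approximate search.** Dickerson, Duncan, and Goodrich [11] proved a polylogarithmic packing lemma for kd-trees cut on the longest side, and applied it to approximate queries. This is the closest earlier work. Our Lemmas 1 and 2(a) are a version of their packing lemma. Arya and Fu [2] analyzed approximate search on arbitrary data with uniformly distributed queries.

**Other ideas used here.** The cone argument in Lemma 3 follows Stone [16] and Callahan and Kosaraju [9]. The decomposition in §5 adapts the shrinking step and the packing argument of the BBD-tree [3]. The grid count in §6 is the one used for fixed-radius search in [6].

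## 3 Standard kd-tree

We divide the opened nodes into those that are large and those that are small relative to the search radius. Each query meets few large nodes. A query may meet many small nodes, as in Example 1, but each node is small for only a few queries. Let $\varepsilon=1/(5\sqrt d)$.

**Definition 5 (Large and small nodes).** *Let $r\in[0,\infty]$ and $dist(q,\mathrm{box}(u))\le r$. The node $u$ is large for $(q,r)$ if $w(u)>\varepsilon r$. It is small for $(q,r)$ if $w(u)\le\varepsilon r$ and $r>0$.*

The only node within distance $r$ that can be neither is the leaf $\{q\}$, when $r=0$.

**Structure of depth-first search.** The *home path* $v_0,\dots,v_m$ of $q$ starts at the root. It moves to a child $v_j$ with $q\in\mathrm{cell}(v_j)\cap\mathrm{box}(v_j)$ for as long as one exists. For a self-query it ends at the leaf $\{q\}$. Let $T_j$ be the sibling of $v_j$ and let $r_j=r_{v_j}(q)$. Then $r_1\le\dots\le r_m$.

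The search descends the home path, searches $v_m$, and then searches $T_m,\dots,T_1$. When it reaches $T_j$, it has solved the query within $v_j$, so its radius is $r_j$. Let $\mathrm{large}_j$ and $\mathrm{small}_j$ count the descendants of $T_j$ that are large and small for $(q,r_j)$. Then

$$\mathrm{cost}(q)\le h+2|v_m|+\sum_{j=1}^m(\mathrm{large}_j+\mathrm{small}_j).\tag{1}$$

### 3.1 Large Nodes

We state the first lemma in a form that §5 can reuse. A *box tree* is a finite binary tree of closed boxes. The two children of a box lie inside it, on opposite closed sides of a hyperplane. This hyperplane is orthogonal to a side of the box that is at least half as long as its longest side. The boxes of the standard kd-tree form a box tree.

Fix a closed cube $Q$ of side $s\ge0$. A box is *active* if it meets $Q$ and its longest side exceeds $2s$. Let $J(u)$ be the set of directions in which the box $u$ is longer than $s$.

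**Lemma 1.** *Let $v$ be an active node of a box tree. Its active descendants $u$ with $J(u)=J(v)$ form a subtree rooted at $v$ with at most $2^d$ leaves.*

*Proof.* They form a subtree because the boxes are nested. Suppose that both children of $u$ belong to it, and let $x_i=c$ be the cut at $u$. Since $u$ is active, its side in direction $i$ exceeds $s$. Hence $i\in J(v)$, and both children are longer than $s$ in direction $i$.

Let $[a,a+s]$ be the projection of $Q$ on axis $i$. Both children meet $Q$, so $a\le c\le a+s$. The projection of the lower child ends no later than $c$, so it begins before $a$. Likewise, that of the upper child ends after $a+s$. Thus the projection of $u$ contains $[a,a+s]$ in its interior, and that of neither child does. This happens at most once per direction on a downward path. So every such path branches at most $d$ times. $\square$

**Lemma 2.** *The following hold in the standard kd-tree for every $q$.*

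*(a) For every $r$, only $O(h^d)$ nodes are large for $(q,r)$.*

*(b) $\sum_j\mathrm{large}_j=O(h^d)$.*

*Proof.* (a) Let $N_t$ be the maximum number of active descendants of a node $v$ with $|J(v)|\le t$, over all cubes $Q$. We have $N_0=0$. The subtree in Lemma 1 has at most $2^d(h+1)$ nodes. Every other active descendant of $v$ descends from a child of one of these nodes, and that child has a smaller set $J$. Hence $N_t\le2^d(h+1)(1+2N_{t-1})$, which gives $N_t=O(h^t)$.

No node is large if $r=\infty$. Otherwise, cover the closed ball of radius $r$ around $q$ by $O(1)$ cubes of side $\varepsilon r/2$. Each large node is active for one of them, and (a) follows.

(b) Consider an index $j$ with $\mathrm{large}_j>0$. Call it *thick* if all sides of $\mathrm{box}(T_j)$ exceed $\varepsilon r_j/2$. By the same covering, $\mathrm{large}_j$ is $O(h^d)$ if $j$ is thick and $O(h^{d-1})$ otherwise. It remains to show that only $O(1)$ indices are thick.

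Fix a direction $i$, and consider the thick indices $j$ for which $T_j$ is the upper child of a split in direction $i$. Lower children are symmetric. Let $[\alpha_j,\beta_j]$ be the projection of $\mathrm{box}(T_j)$ on axis $i$. Since $q\in\mathrm{box}(v_j)$, we have $q_i\le\alpha_j$. For two such indices $j'<j$, we have $T_j\subseteq v_{j'}$, so $\beta_j\le\alpha_{j'}$.

Let $j_0$ be the smallest of these indices. The box of $T_{j_0}$ is within distance $r_{j_0}$ of $q$, so $\alpha_{j_0}\le q_i+r_{j_0}$. The intervals of all the other indices therefore lie in $[q_i,q_i+r_{j_0}]$. They have disjoint interiors, and each is longer than $\varepsilon r_j/2\ge\varepsilon r_{j_0}/2$. So there are fewer than $2/\varepsilon$ of them. $\square$

### 3.2 Small Nodes

This subsection applies to every kd-tree. Fix a partition of $\mathbb R^d\setminus\{0\}$ into $O(1)$ polyhedral cones such that unit vectors in the same cone are at distance at most $1/2$.

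For a node $u$, choose a point $p_u\in u$ and let $D$ be the diameter of $\mathrm{box}(u)$. We partition $\mathbb R^d$ into $O(1)$ *zones* of $u$. One zone is the closed ball of radius $2D$ around $p_u$. The others are the cones translated to $p_u$, with this ball removed. Define

$$A_u(q)=\{x\text{ in the zone containing }q:\ dist(x,p_u)\le dist(q,p_u)\}.$$

**Lemma 3.** *If $u$ is small for $(q,r_S(q))$, then $A_u(q)$ contains fewer than $k$ points of $S$ that are eligible for $q$.*

*Proof.* Write $r=r_S(q)$ and $p=p_u$. It suffices to show that $dist(q,x)<r$ for all $x\in A_u(q)$. If the zone is the ball, then $dist(q,x)\le4D\le4\sqrt d\,w(u)<r$.

Otherwise, let $x'$ be the point of the segment $pq$ with $dist(x',p)=dist(x,p)$. Then $dist(x,x')\le dist(x,p)/2$. As $dist(x,p)>2D$,

$$dist(q,x)\le dist(q,p)-\tfrac12dist(x,p)<dist(q,p)-D\le dist(q,\mathrm{box}(u))\le r.\qquad\square$$

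**Lemma 4.** *(a) For any nodes $S$ and $u$, there are only $O(k)$ self-queries $q\in S$ such that $u$ is small for $(q,r_S(q))$.*

*(b) With probability at least $1-n^{-2}$ over the sample, the following hold for fresh queries, for all kd-trees on $P$ and all their nodes $S$ and $u$:*

$$\mu\{q\in\mathrm{cell}(S):u\text{ is small for }(q,r_S(q))\}=O\Big(\frac{k+\log n}n\Big),$$

$$\mu(\mathrm{cell}(u)\setminus\mathrm{box}(u))=O\Big(\frac{\log n}n\Big).$$

*Proof.* (a) Among these queries in one zone, take the query $q$ farthest from $p_u$. All the others are eligible points in $A_u(q)$. By Lemma 3 there are fewer than $k$ of them.

(b) We use the relative deviation inequality of Vapnik and Chervonenkis [8, Theorem 5.1]. Let $\mu_n$ be the empirical measure, and let $\mathcal A$ be a class of sets that induces at most $\sigma$ subsets on any $2n$ points. With probability at least $1-4\sigma e^{-nt^2/4}$, all $A\in\mathcal A$ satisfy $\mu(A)-\mu_n(A)\le t\sqrt{\mu(A)}$. This implies $\mu(A)\le2\mu_n(A)+t^2$.

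Let $\mathcal A$ consist of the Boolean combinations of a sufficiently large constant number of polynomial inequalities of degree at most two. Then $\sigma=n^{O(1)}$. So with probability at least $1-n^{-2}$,

$$\mu(A)\le2\mu_n(A)+O(\log n/n)\quad\text{for all }A\in\mathcal A.\tag{2}$$

A cell is defined by at most two comparisons in each order $\prec_i$. Hence $\mathcal A$ contains all sets $\mathrm{cell}(u)\setminus\mathrm{box}(u)$ and $\mathrm{cell}(S)\cap A_u(q)$. A set of the first kind contains no sample point, so (2) gives the second claim.

For the first claim, fix a zone of $u$. Each query $q$ that we count in this zone lies in $\mathrm{cell}(S)\cap A_u(q)$. By Lemma 3 this set contains fewer than $k$ sample points, so by (2) its measure is $O((k+\log n)/n)$. These sets increase with $dist(q,p_u)$. Their union is thus the union of an increasing sequence of them, and it obeys the same bound. Now sum over the zones. $\square$

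### 3.3 Analysis

**Theorem 1 (Cost of the standard kd-tree).** *Consider depth-first search in the standard kd-tree.*

*(a) For every set of $n\ge2$ points, the $n$ self-queries have total cost $O(n(\log^dn+k\log n))$.*

*(b) For every $\mu$ and every $n\ge2$, a fresh query has expected cost $O(\log^dn+k\log n)$. With probability at least $1-n^{-2}$, this bound also holds conditionally on the sample.*

*Proof.* We use (1). Lemma 2(b) bounds the large nodes for each query. A node $u$ counted in $\mathrm{small}_j$ gives a pair $(S,u)$, where $S=v_j$ and $u$ descends from the sibling of $S$. The tree has at most $2nh$ such pairs.

For (a), we have $|v_m|=1$, and Lemma 4(a) charges $O(k)$ queries to each pair.

For (b), fix a sample for which Lemma 4(b) holds. The small nodes contribute $2nh\cdot O((k+\log n)/n)=O(k\log n+\log^2n)$ in expectation. If the home path ends at an internal node $v$, then $q\in\mathrm{cell}(u)\setminus\mathrm{box}(u)$ for a child $u$ of $v$. Therefore

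$$\mathbb E|v_m|\le1+\sum_v|v|\cdot O(\log n/n)=O(\log^2n).$$

Since $d\ge2$, the conditional bound follows. The remaining samples contribute at most $2n\cdot n^{-2}$ to the expectation. $\square$

**Why bounding boxes?** The search of [12] prunes with cells. Theorem 1 fails for that version.

**Example 2.** *Let $\eta=n^{-2}$. In the plane, spread the masses $0.6$, $0.3$, and $0.1$ uniformly on the segments $\{0\}\times[-\eta,0]$, $[\frac12,1]\times\{\eta\}$, and $\{0\}\times[2,3]$. With probability $1-o(1)$, the lower child of the root consists of $\lfloor n/2\rfloor$ points of the first segment. All cells below it are then horizontal strips within distance $2\eta$ of every point of the second segment. A query on that segment has nearest neighbor distance at least $1/(100n)$ with probability over $0.9$. Pruning with cells thus costs $\Omega(n)$ on average.*

**Tightness.** A few outliers can force each of the $d$ logarithmic factors.

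**Theorem 2 (Lower bound for the standard kd-tree).** *Let $k=1$ and let $n$ be large. There is a distribution with a density for which every search in the standard kd-tree has expected cost $\Omega(\log^dn)$ on a fresh query. There is also an $n$-point set whose self-queries have average cost $\Omega(\log^dn)$.*

*Proof.* Let $H=\lfloor\log_2n/(4d)\rfloor$, $\theta=2^{-H-4}$, and $\eta=n^{-2}$. The coordinates of $\mu$ are independent, and the first is uniform on $[0,1]$. Coordinate $i\ge2$ is uniform on $[0,\eta]$ with probability $1-\theta$. Otherwise it is uniform on $[i,i+\eta]$, and the point is called an *$i$-outlier*.

We first define some subsets of the sample. The only *stage-$d$ set* is $P$. Given a stage-$i$ set with $i\ge2$, split it at the median in direction $i$. Split the upper half in the same way, and continue for $H$ splits in total. The $H$ lower halves are *stage-$(i-1)$ sets*. We call the $H^{d-1}$ stage-1 sets *tubes*. Any set obtained by at most $dH$ median splits has at least $\lfloor n^{3/4}\rfloor$ points.

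A stage-$i$ set is selected using only the coordinates above $i$. Its first $i$ coordinates are therefore still independent samples. By Chernoff and union bounds, the following hold with probability $1-o(1)$.

1. Each stage-$i$ set $v$ with $i\ge2$ has between $1$ and $2\theta|v|$ $i$-outliers.
2. Each interval of length $n^{-1/2}$ in $[0,1]$ contains the first coordinate of a point of every tube. It contains the first coordinates of at most $3\sqrt n$ sample points.

We claim that the standard tree then makes all the above splits. Suppose inductively that a stage-$i$ set $v$ is a node and has no outliers in directions above $i$. Its $i$-outliers come last in $\prec_i$, and there are at most $|v|/2^{H+3}$ of them. They therefore stay in the upper half during all $H$ splits. Each set being split contains both $i$-outliers and other points, so its side in direction $i$ is at least $i-\eta$. Its other sides are at most $i-1+\eta$. This proves the claim, and shows that tubes contain no outliers.

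By property 2, every node at most $H$ levels below a tube is longer than $n^{-1/2}>\eta$ in direction 1. It is therefore split in that direction. The projections on axis 1 of the $2^H$ nodes exactly $H$ levels below a tube cover $[0,1]$, apart from $2^H+1$ gaps. Each gap has length at most $n^{-1/2}$. Since $2^H\le n^{1/8}$, the gaps have total length $o(1)$ and contain $o(n)$ first coordinates of sample points.

Fix a tube, and let $q$ be a fresh query or a uniformly chosen self-query. With probability at least $0.98-o(1)$, both properties hold, $q$ is not an outlier, $q_1$ lies in no gap, and $r_P(q)\ge1/(100n)$. In that case $H$ descendants of the tube have boxes within distance $\sqrt d\,\eta<r_P(q)$ of $q$, and all of them are opened.

Summing over the tubes gives expected cost at least $H^d/2$. For self-queries, some outcome of the sample has at least this average cost. $\square$

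## 4 Lower Bound for All kd-trees

We now allow any kd-tree, even an unbalanced one chosen with knowledge of $\mu$. Let

$$\psi(n)=\frac{\log^dn}{(\log\log n)^{d-1}}.$$

**Main idea.** We use a grid with exponentially growing spacing, and put queries on its diagonal at the intermediate scales. A node that contains grid points below and above the scale of a query must be opened. We show that axis-parallel cuts cannot avoid creating many such nodes.

**Counting on a grid.** Let $N\ge16$. The *level* of $a\in\{1,\dots,N\}^d$ is $\max_ia_i$. A node *spans* $\ell$ if it contains a grid point of level at most $\ell$ and a grid point of level at least $\ell+1$.

**Lemma 5.** *In every kd-tree on a set containing $\{1,\dots,N\}^d$, there are $\Omega(N\psi(N))$ pairs $(v,\ell)$ such that $v$ spans the integer $\ell$.*

*Proof.* Let $I\subseteq\{1,\dots,N\}$ be an interval of $m$ integers, and let $E$ be a set of $j\ge1$ directions. A *face* of type $(E,I)$ is a set

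$$F=\{a:\ a_i\in I\text{ for }i\in E,\ \ a_i=b_i\text{ for }i\notin E\},$$

where the $b_i$ are fixed integers with $1\le b_i\le\min I$. For a node $u\supseteq F$, count the pairs $(v,\ell)$ such that $v$ descends from $u$, $\{\ell,\ell+1\}\subseteq I$, and $v$ spans $\ell$. Let $g_j(m)$ be the minimum of this count over all such $F$ and $u$. Set $g_0=0$ and $g_j(0)=0$. We must bound $g_d(N)$ from below.

*A recurrence.* Let $m\ge2$, take a minimizing face $F$, and consider the lowest node that contains it. This node spans all $m-1$ values of $\ell$ in question.

On $F$, each of the $d$ orders first compares some coordinate $i\in E$, since the other coordinates are constant. Hence the split of this node has the following form for some $i\in E$ and $z\in I$. The lower child receives all $a\in F$ with $a_i<z$, and the upper child receives all $a\in F$ with $a_i>z$. Let $I^-$ and $I^+$ be the parts of $I$ below and above $z$. Denote their sizes by $x$ and $y$, so that $x+y=m-1$.

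The lower child contains a face of type $(E,I^-)$, and the upper child contains one of type $(E,I^+)$, whenever these intervals are non-empty. If $x,y\ge1$ and $j\ge2$, the lower child also contains a face of type $(E\setminus\{i\},I^+)$, obtained by setting $b_i=\min I$. The two faces in the lower child concern disjoint sets of values $\ell$. Therefore

$$g_j(m)\ge m-1+g_j(x)+g_j(y)+\mathbf 1_{x\ge1}\,g_{j-1}(y).\tag{3}$$

*Solving it.* Let $\Lambda=\ln\ln N\ge1$ and $f_j(m)=m\ln^jm$, with $f_j(0)=0$. We prove

$$g_j(m)\ge c_j\Lambda^{1-j}f_j(m)\qquad(1\le j\le d,\ 0\le m\le N)\tag{4}$$

for constants $c_j>0$, by induction on $j$ and then on $m$. The cases $m\le1$ are trivial.

For $m\ge2$, put $\lambda=\ln m$ and $\Delta=f_j(m)-f_j(x)-f_j(y)$. By the mean value theorem,

$$\Delta\le\lambda^j+j\lambda^{j-1}W,\qquad W=x\ln\frac mx+y\ln\frac my,$$

where a term with $x=0$ or $y=0$ is zero. We use the inequality $t\ln(m/t)\le m-t$. It gives $W\le m+1$ and $W\le1+y\ln(em/y)$, and it gives $W\le1$ if $x=0$. There are three cases.

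- If $j=1$, or $x=0$, or $m$ is below a suitable constant, then $\Delta=O(m)$.
- If $y\le m/\lambda^{2j}$, then $y\ln(em/y)\le2\sqrt{my}\le2m/\lambda^j$. Again $\Delta=O(m)$.
- Otherwise $\ln(em/y)\le(2j+1)\Lambda$ and $\lambda\le2\ln y$. Hence $\Delta=O(m+\Lambda f_{j-1}(y))$.

So for a constant $C$ we have $\Delta\le C(m-1)$ in the first two cases, and $\Delta\le C(m-1)+C\Lambda f_{j-1}(y)$ in the third. Take $c_1=1/C$ and $c_j=\min\{1,c_{j-1}\}/C$. By (4) for $j-1$ in the third case,

$$c_j\Lambda^{1-j}\Delta\le m-1+\mathbf 1_{x\ge1}\,g_{j-1}(y).$$

Combining this with (3), and with (4) for $x$ and $y$, proves (4) for $m$. $\square$

**Analysis.** We now turn spanning nodes into opened nodes.

**Theorem 3 (Lower bound for all kd-trees).** *Let $k=1$ and let $n$ be large. There is an $n$-point set on which every search in every kd-tree has average cost $\Omega(\psi(n))$ over the self-queries. There is also a distribution for which a fresh query has expected cost $\Omega(\psi(n))$, however the tree is chosen from the sample.*

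*Proof.* Let $B=2d$, $N=\lfloor n^{1/(2d)}\rfloor$, and $M=\lfloor n/(2N)\rfloor$. Define

$$G=\{(B^{2Ma_1},\dots,B^{2Ma_d}):a\in\{1,\dots,N\}^d\}.$$

Let $Y$ consist of the points $y_t=(B^t,\dots,B^t)$ for the first $n-N^d$ odd positive integers $t$. The orders $\prec_i$ on $G$ agree with those on its index grid, so Lemma 5 applies to every kd-tree on a superset of $G$. For $1\le\ell<N$, let $Y_\ell$ be the set of the $M$ points $y_t$ with $2M\ell<t<2M(\ell+1)$.

Fix $y_t\in Y_\ell$. Any other point of $G\cup Y$ has all coordinates at most $B^{t-1}$, or some coordinate at least $B^{t+1}$. Its squared distance from $y_t$ is therefore at least

$$\min\{d(1-1/B)^2,(B-1)^2\}\,B^{2t}>(d-1)B^{2t}.$$

Suppose that $v$ spans $\ell$. It contains a point $p$ with all coordinates in $(0,B^t)$, and a point with some coordinate $i$ above $B^t$. So $\mathrm{box}(v)$ contains the point obtained from $p$ by changing $p_i$ to $B^t$. That point has squared distance at most $(d-1)B^{2t}$ from $y_t$. Hence the query $y_t$ opens $v$ whenever $y_t$ itself is not an eligible point.

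For $P=G\cup Y$, Lemma 5 now shows that the self-queries cost $\Omega(MN\psi(N))=\Omega(n\psi(n))$ in total.

For fresh queries, spread mass $1/2$ uniformly on $G$ and mass $1/2$ uniformly on $Y$. Since $|G|\le\sqrt n$, the sample contains all of $G$ with probability $1-o(1)$. Each $Y_\ell$ receives $(1+o(1))M/2$ sample points in expectation. By Chernoff's bound, with probability $1-o(1)$ the sample misses at least $M/4$ points of every $Y_\ell$. Each missed point has mass at least $1/(2n)$. For such a sample, every tree has expected cost at least $\frac M{8n}\cdot\Omega(N\psi(N))=\Omega(\psi(n))$. $\square$

**Remark 1.** *The tie-breaking rule plays no role here. A small perturbation of $G\cup Y$ makes the coordinates on each axis distinct, while preserving the $d$ orders and the strict comparisons of distances.*

## 5 Optimal kd-tree

We construct a kd-tree in which only $O(\psi(n))$ nodes are large for any $(q,r)$. Assume $n\ge16$, and let $K=\lceil\log_2n\rceil$ and $L=\lceil\log_Kn\rceil=O(\log n/\log\log n)$.

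### 5.1 Data Structure

We cut half-open boxes in *rounds*. A round takes a box $R$ with $m\ge2$ points and cuts it into boxes called *pieces*. Each piece has at most $\tau=\max\{1,m/K\}$ points. We start with a cube containing $P$, which also counts as a piece, and apply a round to every piece with at least two points. Thus a downward path meets at most $L+1$ pieces.

**One round.** The *dyadic boxes* of $R$ are obtained from $R$ by repeatedly bisecting the longest side, taking the smallest direction in case of a tie. The dyadic boxes of a given depth form a grid. A box is *heavy* if it has more than $\tau$ points. The round runs the following procedure, starting with $A=R$.

1. If $A$ is not heavy, it is a piece. Stop.
2. Choose a deepest heavy dyadic box $A'\subseteq A$ such that $A\setminus A'$ has at most $\tau$ points.
3. Trim $A$ down to $A'$. Handle the directions in which $A'$ is shorter than $A$ in decreasing order of their lengths in $A$. In each direction, cut off the ends that stick out beyond $A'$, the shorter end first. The at most $2d$ boxes cut off are pieces.
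4. Bisect $A'$ and recurse on its two dyadic halves.

We call the boxes $A$ of step 1 and the sets $A\setminus A'$ of step 2 *regions*. The regions partition $R$.

**Lemma 6.** *A round makes $O(K)$ cuts. The closures of the boxes produced by all rounds form a box tree.*

*Proof.* The calls on heavy boxes form a tree. Its leaves are disjoint heavy boxes, so it has fewer than $K$ leaves and fewer than $K$ nodes with two children. Suppose a call on $A$ has exactly one heavy half $A''$. By the choice of $A'$, the set $A\setminus A''$ has more than $\tau$ points. These sets are disjoint for different calls, so there are fewer than $K$ such calls. Each call makes at most $2d+1$ cuts.

Step 4 cuts a longest side. Consider a direction $i$ in step 3. On the way from $A$ to $A'$, direction $i$ was a longest side when it was first bisected. So no side of $A'$ exceeds side $i$ of $A$. By the order of the directions, side $i$ is then a longest side of the current box when its turn comes. Cutting off the shorter of two ends leaves at least half of it. Both cuts are therefore allowed in a box tree. $\square$

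**Rebalancing.** In the round on $R$, let $i$ be the direction of a longest side of $R$. Take the maximal subtree at the top of the round whose cuts are all in direction $i$. It divides $R$ into $O(K)$ *slabs*. Replace it by a balanced tree of height $O(\log K)$ that produces the same slabs. This leaves the pieces unchanged.

Finally, replace every box by its set of points, delete empty nodes, and contract nodes with one child. The result is a kd-tree, which we call the *round tree*.

### 5.2 Analysis

Fix a closed cube $Q$ of side $s$, and define active boxes and the sets $J$ as in §3.1, using closures. We may assume $s>0$, since replacing a single point $Q$ by a sufficiently small cube around it keeps all active boxes active.

**Lemma 7.** *Each round produces only $O(1)$ active pieces.*

*Proof.* Let $e$ be the first depth at which the dyadic boxes of $R$ have no side longer than $s$. In each direction these boxes either extend across all of $R$ or are longer than $s/2$. So only $O(1)$ of them lie within distance $O(s)$ of $Q$.

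Consider an active piece in a region $A\setminus A'$, with $A'=\emptyset$ for a region of step 1. The box $A$ has a side longer than $2s$, so its depth is less than $e$. Take a point of the piece within distance $s$ of $Q$, and let $Z$ be the dyadic box of depth $e$ containing it. Both $Z$ and its sibling lie in $A$, and $Z\not\subseteq A'$.

Either $Z$ is disjoint from $A'$, or $A'\subset Z$ and the sibling is disjoint from $A'$. In both cases the region contains a dyadic box of depth $e$ within distance $O(s)$ of $Q$. The lemma follows because regions are disjoint and have at most $2d$ pieces each. $\square$

**Lemma 8.** *For every $(q,r)$, only $O(\psi(n))$ nodes of the round tree are large.*

*Proof.* Let $M_t$ be the number of active pieces with $|J|=t$. Call an active piece a *founder* if it is the root, or if its set $J$ is smaller than that of its parent piece. Every active piece descends from a founder with the same $J$.

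Apply Lemma 1 to the box tree before rebalancing. The active pieces that descend from a founder and share its $J$ lie on at most $2^d$ downward paths. So there are at most $2^d(L+1)$ of them. By Lemma 7, there are $O(1+\sum_{t'>t}M_{t'})$ founders with $|J|=t$. Downward induction on $t$ gives $M_t=O(L^{d-t+1})$.

We now count active boxes after rebalancing. Apart from the root, each is produced in the round of an active piece $R$. If $|J(R)|\ge2$, we charge all $O(K)$ boxes of the round.

Suppose instead that $J(R)=\{i\}$. If a slab is cut further in this round, its first cut is in another direction. Its side in that direction is at most $s$ and at least half of its longest side. Such a slab is therefore inactive, and so are its descendants. Thus all active boxes of the round lie in the balanced tree. On each level of that tree at most two boxes are active, because their projections on axis $i$ have disjoint interiors, are longer than $2s$, and meet an interval of length $s$. The round therefore has $O(\log K)$ active boxes.

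The total number of active boxes is

$$O(L^{d-1}K+L^d\log K)=O(L^{d-1}\log n)=O(\psi(n)).$$

Each node $v$ of the round tree comes from a different box, whose closure contains $\mathrm{box}(v)$. Covering the search ball by cubes as in Lemma 2(a) completes the proof. $\square$

**Theorem 4 (Cost of the round tree).** *Best-first search in the round tree has average cost $O(\psi(n)+k)$ over the self-queries of every dataset. It has expected cost $O(\psi(n)+k)$ on a fresh query from every distribution. Hence, for $k=1$, the best guarantee that a kd-tree can achieve is $\Theta(\psi(n))$ in both settings.*

*Proof.* Apart from at most one leaf, every opened node is large or small for $(q,r_P(q))$. Lemma 8 bounds the large nodes. For the small ones, apply Lemma 4 with $S=P$ and sum over the fewer than $2n$ nodes $u$. This gives $O(k)$ per self-query and $O(k+\log n)$ per fresh query on average. Theorem 3 provides the matching lower bound. $\square$

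## 6 Application to Density-Peaks Clustering

Given a cutoff $d_{cut}>0$, the *local density* $\rho(q)$ of $q\in P$ counts the points of $P$ at distance less than $d_{cut}$ from $q$. Its average is $\rho_{avg}\ge1$. Points are ranked by density, with ties broken so that the ranking is strict. Amagata and Hara [1] suggest breaking them at random. The *dependent point* of $q$ is its nearest point of higher rank. Noise and cluster centers are selected by thresholds on the density and on the distance to the dependent point. Every other point joins the cluster of its dependent point.

**Algorithm.** Build one standard kd-tree.

1. Compute every $\rho(q)$ by a range search, which opens the nodes whose boxes are within distance $d_{cut}$ of $q$. Store in each node the highest rank among its points.
2. Repeat the range searches to find all dependent points at distance less than $d_{cut}$.
3. For each remaining $q$, run depth-first search with $k=1$, where the eligible points are those of higher rank. Off the home path, skip nodes with no eligible point.

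**Analysis.** Let $\Phi=2+\mathrm{diam}(P)/d_{cut}$.

**Theorem 5 (Time complexity of exact DPC).** *On every dataset, this algorithm runs in time*

$$O\big(n(\log^dn+\rho_{avg}+\log n\log\Phi)\big).$$

*If density ties are broken uniformly at random, its expected time is also $O(n(\log^dn+\rho_{avg}\log^3n))$, regardless of $\Phi$.*

*Proof.* *Range searches.* Each opens $O(h^d)$ large nodes by Lemma 2(a). Its small nodes lie inside the ball of radius $2d_{cut}$ around $q$, so their number is at most twice the number of points in that ball.

Take a grid of cubes of diameter less than $d_{cut}$, and let $n_c$ be the number of points in cube $c$. Then $\sum_cn_c^2\le n\rho_{avg}$. Each cube is within distance $2d_{cut}$ of $O(1)$ others, and $2n_cn_{c'}\le n_c^2+n_{c'}^2$. So only $O(n\rho_{avg})$ pairs of points are within distance $2d_{cut}$. Steps 1 and 2 therefore take $O(n(h^d+\rho_{avg}))$ time.

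*Step 3 with arbitrary ties.* Inequality (1) and Lemmas 2 and 3 hold for any choice of eligible points. As in Theorem 1, it remains to bound, for each of the at most $2nh$ pairs $(S,u)$, the number of queries $q\in S$ that open $u$ as a small node for $(q,r_S(q))$.

At most one point of $S$ has $r_S(q)=\infty$. The other queries of step 3 satisfy $d_{cut}\le r_S(q)\le\mathrm{diam}(P)$. Consider those with $r_S(q)\in[t,2t)$. Any two of them are at least $t$ apart, since one is eligible for the other. If $u$ is small for them, they lie within distance $3t$ of $p_u$. So there are $O(1)$ of them for each of $O(\log\Phi)$ values of $t$. This proves the first bound.

*Step 3 with random ties.* Let $\rho^*(u)$ be the largest density in $u$. Only queries of density at most $\rho^*(u)$ open $u$. Fix a zone of $u$ and a density value. Sort the points of $S$ in that zone with that density by their distance from $p_u$, independently of the random ranking.

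By Lemma 3, $u$ is small for the $t$-th of these points only if that point outranks the preceding $t-1$. This has probability $1/t$. So the pair $(S,u)$ is charged $O(\rho^*(u)\log n)$ queries in expectation. Each $u$ occurs in at most $h$ pairs, and $\sum_u\rho^*(u)\le(h+1)n\rho_{avg}$. The second bound follows.

Assigning the cluster labels takes $O(n)$ further time. $\square$

**Implementation for parallel processing.** The queries within each step are independent. Moreover, (1) does not use the shrinking of the radius inside $T_j$. We may therefore search $T_j$ with the fixed radius $r_j$, and process both children of each node in parallel. A query then has span $O(h^2)$, and the work bounds are unchanged. Building the tree by presorting and stable partitioning takes $O(n\log n)$ work and $O(\log^2n)$ span, and so does assigning the labels by pointer jumping. The bounds of Theorem 5 thus hold as work bounds with $O(\log^2n)$ span.

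## 7 Conclusion

We determined the average cost of exact nearest neighbor search in kd-trees when the queries come from the same source as the data and nothing else is assumed. In the worst case this cost is $\Theta(\log^dn)$ for the standard tree with bounding boxes, and $\Theta(\log^dn/(\log\log n)^{d-1})$ for the best splitting rule. The same analysis gives a parallel kd-tree algorithm for exact DPC whose guarantees hold on every dataset.

The constants in our proofs grow rapidly with $d$, so the results concern low dimensions. The hard distributions depend on $n$, and they do not contradict the logarithmic behavior that [12] predicts for a fixed smooth density. The instance in Theorem 3 has exponentially large coordinates.
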